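\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\diag}{\mathrm{diag}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Suboptimality Bounds for the Riccati Controller under Asymmetric Partial Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies linear quadratic Gaussian control by two controllers, where controller 1 (C1) receives the measurements of controller 2 (C2) but not conversely. Liang, Qi, Zhang and Xie derived a controller for this problem from coupled Riccati equations and presented it as optimal. We bound the factor by which its average cost can be improved by arbitrary measurable strategies. For nondegenerate scalar plants with $|A|\le1$, the factor is at most $3\sqrt3/5\approx1.039$, and this constant is best possible. For every $|A|>1$, the factor is unbounded over scalar plants. In our examples the Riccati iteration converges, and yet it is arbitrarily better to disconnect C1. For plants of any order with nondegenerate noises and input weights, if C1 can reproduce each action of C2 at no more than $\rho$ times the cost, every stabilizing Riccati solution is within the factor $1+\rho$. This bound is best possible already with two states.
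\end{abstract}

\section{Introduction}
In a networked control system, several controllers often act on one plant while the network lets information pass in only one direction. The better informed controller then influences what the other one observes, so its input serves for both regulation and communication.

When the information structure is partially nested, this second role is absent. Linear strategies are then optimal \cite{HC}, and the two-player problem is solved by coupled forward and backward recursions \cite{LN}. Otherwise nonlinear strategies can be better \cite{Wit}, even by an unbounded factor \cite{MS}. Constant-factor approximations are known for Witsenhausen's problem \cite{GPS} and for scalar infinite-horizon problems without measurement sharing \cite{PS}. Linear optimality is known for certain two-stage costs \cite{BB}, and its exact region in Witsenhausen's problem was recently found in \cite{LL}. Linear schemes for signaling through the plant are designed in \cite{CG}.

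Liang, Qi, Zhang and Xie \cite{LQZX} consider the case in which controller 2 (C2) shares its measurements with controller 1 (C1), with no structural condition on the plant. From the maximum principle they obtain a controller described by a control Riccati equation and a filter Riccati equation, each depending on the other. They propose a forward iteration for these equations, assume that it converges, and state that the limit is optimal among all strategies on the infinite horizon. The journal version \cite{LQZX2} restricts the claim to linear strategies; below we refer to the equations of \cite{LQZX}. A similar iteration has since been used for games \cite{LQD}.

The derivation in \cite{LQZX} varies the inputs while holding the filtration of C2 fixed. It therefore omits the dual effect \cite{BT} of the input of C1. For a single controller with bilinear observations, neglecting this effect can increase the average cost \cite{MZ}. To our knowledge, no bound on the loss of the controller of \cite{LQZX} is available, either from above or from below.

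In this paper we compare its average cost $J^R$ with the infimum $J^*$ over all measurable strategies. The noise covariances and input weights are positive definite throughout. The contributions are as follows.

(i) For plants of any order and stabilizing Riccati solutions, $J^R\le(1+\rho)J^*$, where $\rho$ measures how much more expensive the actuator of C1 is than that of C2. The constant is sharp for two-state plants (Theorem~\ref{t1}).

(ii) For nondegenerate scalar plants with $|A|\le1$, and somewhat more generally, the iteration converges and $J^R\le(3\sqrt3/5)J^*$. This constant is sharp (Theorem~\ref{t2}).

(iii) For every $|A|>1$, there are scalar plants satisfying all hypotheses of \cite{LQZX} on which $J^R$ grows linearly in $\rho$, while C2 alone achieves a bounded cost (Theorem~\ref{t3}). Thus the optimality claim fails by an unbounded factor, even within linear strategies.

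\emph{Notation:} A prime denotes transposition. Superscripts $1,2$ on matrices and signals label the controllers. A matrix is stable if its spectral radius is less than one. Differential entropy is denoted by $\mathsf h$.

\section{Problem Formulation and Preliminaries}
Consider the system
\begin{align}
x_{k+1}&=Ax_k+B^1u^1_k+B^2u^2_k+\omega_k,\label{sys}\\
y^i_k&=H^ix_k+v^i_k,\qquad i=1,2.
\end{align}
The initial state and the noises are independent and Gaussian. The noises are white, with zero means and covariances $Q_\omega,Q_{v^1},Q_{v^2}$. Let $U_k$, $y_k$ and $H$ stack the two inputs, outputs and output matrices. Put $B=[B^1\ B^2]$ and $R=\diag(R^1,R^2)$.

Let $\Y_k$ and $\Y^2_k$ be generated by $y_0,\dots,y_k$ and by $y^2_0,\dots,y^2_k$, respectively. A strategy is admissible if its inputs are square integrable, $u^1_k$ is $\Y_k$-measurable and $u^2_k$ is $\Y^2_k$-measurable. Its cost is
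\begin{align}
J=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E[x_k'Qx_k+U_k'RU_k].
\end{align}

\begin{assumption}\label{a1}
$Q\ge0$, and $R^1,R^2,Q_\omega,Q_{v^1},Q_{v^2}>0$. The pair $(A,B)$ is stabilizable, and $(A,H)$ and $(A,Q^{1/2})$ are detectable.
\end{assumption}

This assumption holds throughout. Let $J^*$ be the infimum of $J$ over admissible strategies. We also use three classical LQG costs: $J^c$ when both controllers know $\Y_k$, $J^{(1)}$ when $u^2\equiv0$, and $J^{(2)}$ when $u^1\equiv0$ and sensor 1 is unused. Clearly $J^c\le J^*\le\min\{J^{(1)},J^{(2)}\}$.

Let $P$ be the stabilizing solution of the centralized control Riccati equation, so that
\begin{gather}
\Upsilon=R+B'PB,\qquad K=\Upsilon^{-1}B'PA,\nonumber\\
P=Q+A'P(A-BK),\quad RK=B'P(A-BK).\label{P}
\end{gather}
Write $K^1,K^2$ for the block rows of $K$. Let $G$, $\Sigma^1$ and $\tilde\Sigma^1$ be the gain, prediction covariance and filtering covariance of the steady-state Kalman filter based on $y$.

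The coupled equations of \cite{LQZX}, with unknowns $S$ and $\Sigma^2$, are
\begin{align}
S&=Q+A'\Phi F,\label{S}\\
\Sigma^2&=F(\tilde\Sigma^2-\tilde\Sigma^1)F'+A\tilde\Sigma^1A'+Q_\omega,\label{Sig}
\end{align}
where $F=A-B^1\Gamma$ and
\begin{align*}
\Phi&=S+(P-S)G^2H^2,\\
\Gamma&=(R^1+B^{1\prime}\Phi B^1)^{-1}B^{1\prime}\Phi A,\\
G^2&=\Sigma^2H^{2\prime}(H^2\Sigma^2H^{2\prime}+Q_{v^2})^{-1},\\
\tilde\Sigma^2&=(I-G^2H^2)\Sigma^2(I-G^2H^2)'+G^2Q_{v^2}G^{2\prime}.
\end{align*}
A solution is \emph{stabilizing} if $\Sigma^2\ge0$ and $(I-G^2H^2)F$ is stable. It defines the \emph{Riccati controller}
\begin{align}
u^1_k&=-K^1\hat x^2_k-\Gamma e_k,\qquad u^2_k=-K^2\hat x^2_k,\label{ctrl}\\
\hat x^i_{k+1}&=m^i_k+\begin{cases}G(y_{k+1}-Hm^1_k),&i=1,\\ G^2(y^2_{k+1}-H^2m^2_k),&i=2,\end{cases}\nonumber
\end{align}
where $e_k=\hat x^1_k-\hat x^2_k$, $m^1_k=A\hat x^1_k+BU_k$ and $m^2_k=(A-BK)\hat x^2_k$. Its cost is denoted by $J^R$.

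Two recursions in \cite{LQZX} lead to these equations. The \emph{forward iteration} updates $P,S,\Sigma^1,\Sigma^2$ simultaneously by the right-hand sides of their Riccati equations. It starts from $P_0=S_0>0$ and $\Sigma^1_0=\Sigma^2_0\ge0$. The \emph{finite-horizon equations} run $P_k,S_k$ backward from a common terminal weight $\Theta\geq0$ and run $\Sigma^1_k,\Sigma^2_k$ forward from the initial covariance. In them, step $k$ uses $\Phi_{k+1}$.

\begin{problem}
Determine how large $J^R/J^*$ can be.
\end{problem}

\section{Performance of the Riccati Controller}
\subsection{Plants of Arbitrary Order}
We first describe the closed loop. Let $\iota_{k+1}=y_{k+1}-Hm^1_k$ be the innovation of the first filter, and let $\F_k$ be generated by $\iota_j$, $j\le k$.

\begin{lemma}\label{l1}
Let $\Gamma$ be any gain. Suppose that $\Sigma^2\ge0$ solves (\ref{Sig}) and that $(I-G^2H^2)F$ is stable. Then (\ref{ctrl}) stabilizes (\ref{sys}), and its cost is the stationary mean of the stage cost. In the stationary regime,
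\begin{align}
\E[\hat x^2_{k+1}|\F_k]&=(A-BK)\hat x^2_k+G^2H^2Fe_k,\label{m1}\\
\E[e_{k+1}|\F_k]&=(I-G^2H^2)Fe_k,\label{m2}\\
\E[e_ke_k']&=\tilde\Sigma^2-\tilde\Sigma^1,\qquad \E[e_k\hat x^{2\prime}_k]=0.\label{m3}
\end{align}
\end{lemma}
\begin{proof}
Put $j_{k+1}=y^2_{k+1}-H^2m^2_k$. Since $m^1_k-m^2_k=Fe_k$, the vector $j_{k+1}-H^2Fe_k$ is a block of $\iota_{k+1}$. Moreover,
\begin{align*}
\hat x^2_{k+1}&=(A-BK)\hat x^2_k+G^2j_{k+1},\\
e_{k+1}&=Fe_k+G\iota_{k+1}-G^2j_{k+1}.
\end{align*}
In the coordinates $(x-\hat x^1,e,\hat x^2)$ the closed loop is therefore block triangular with stable diagonal blocks. In the stationary regime $\iota$ is white, $e_k$ and $\hat x^2_k$ are $\F_k$-measurable, and $x_k-\hat x^1_k$ is independent of $\F_k$. This gives (\ref{m1}) and (\ref{m2}).

The prediction error $\tilde x_k=x_k-m^2_{k-1}$ satisfies
\begin{align*}
\tilde x_{k+1}&=Fe_k+A(x_k-\hat x^1_k)+\omega_k,\\
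e_k+(x_k-\hat x^1_k)&=(I-G^2H^2)\tilde x_k-G^2v^2_k.
\end{align*}
Hence its covariance solves (\ref{Sig}), read as a linear equation with $F$ and $G^2$ fixed. By stability that equation has only the solution $\Sigma^2$. This gives the first part of (\ref{m3}).

It also shows that $G^2$ is the least-squares gain. So $x_k-\hat x^2_k$, and hence $e_k$, is orthogonal to $j_k$. By (\ref{m2}), $e_k$ is orthogonal to all $j_i$ with $i\le k$, and thus to $\hat x^2_k$.
\end{proof}

We now give the bound for general plants.

\begin{theorem}\label{t1}
Suppose that, for some $\rho>0$,
\begin{align}
B^2(R^2)^{-1}B^{2\prime}\le\rho\,B^1(R^1)^{-1}B^{1\prime}.\label{rho}
\end{align}
Then every stabilizing solution satisfies
\begin{align}
J^R\le J^{(1)}\le(1+\rho)J^c\le(1+\rho)J^*.\label{gen}
\end{align}
Conversely, let $\rho>0$ and $C<1+\rho$. There is a two-state plant satisfying (\ref{rho}) that has a stabilizing solution, and all of whose stabilizing solutions have $J^R>CJ^*$. If $C<\sqrt{1+\rho}$, the matrix $A$ can be taken stable.
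\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Scalar Plants}
Now let all quantities be scalar, as in the example of \cite{LQZX}. We call the plant \emph{nondegenerate} if $A,B^1,B^2,H^1,H^2,Q$ are nonzero. Rescale the signals, and alternate their signs if $A<0$. We may then take
\[
B^1=B^2=H^1=H^2=Q_{v^2}=1,\qquad A=a>0.
\]
Write $q=Q$, $r_i=R^i$, $w=Q_\omega$, $p=P$, $\tau=\tilde\Sigma^1$ and $s_0=\Sigma^1=a^2\tau+w$. Then $J^c=q\tau+p(s_0-\tau)$. With $\Delta=1+p/r_1+p/r_2$ we have $p=q+a^2p/\Delta$. Define
\begin{align}
\alpha=\frac{a(1+p/r_2)}{\Delta},\qquad\beta=\frac{p^2}{r_1r_2\Delta},\qquad\gamma=\frac{ar_1}{\alpha}.
\end{align}
In the original variables $\alpha=|A-B^1K^1|$. This is the modulus of the pole of the centralized regulator when actuator 2 is switched off. Note that $0<\alpha<a$.

Direct substitution gives
\begin{align}
q-p+a^2r_1=ar_1\alpha,\qquad r_1+p=\gamma(1+\beta).\label{id}
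\end{align}
For a state value $e$ and the input $U=(t-ae,0)'$, it follows that
\begin{align}
&(U+Ke)'\Upsilon(U+Ke)\nonumber\\
&\quad=(q-p)e^2+r_1(t-ae)^2+pt^2\nonumber\\
&\quad=\gamma[(t-\alpha e)^2+\beta t^2].\label{quad}
\end{align}
For $\theta\ge0$ put
\begin{gather}
\eta(\theta)=\frac1{1+s_0+\theta},\qquad d(\theta)=1-\tau-\eta(\theta),\nonumber\\
W(\theta)=\big(\alpha\sqrt{d(\theta)}-\sqrt\theta\big)^2+\beta\theta.
\end{gather}
Since sensor 1 is informative, $d(0)>0$. The function $d$ is increasing, concave and bounded. So $\alpha^2d(\theta)=\theta$ has a unique root $\theta_0>0$, and $\alpha^2d(\theta)\geq\theta$ on $[0,\theta_0]$.

The gain $\Gamma=a-f$, with $f=\sqrt{\theta/d(\theta)}$, solves (\ref{Sig}) with $\Sigma^2=s_0+\theta$. If $f\eta(\theta)<1$, then Lemma~\ref{l1}, completion of squares and (\ref{quad}) show that its cost is
\begin{align}
J=J^c+\gamma W(\theta).\label{cost}
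\end{align}

Call a solution of (\ref{S}), (\ref{Sig}) \emph{proper} if $S\ge p$ and $\Sigma^2\ge s_0$. The next lemma shows that these are the solutions relevant to \cite{LQZX}. Its proof is the usual argument for order-preserving maps (cf.\ \cite{Tar}).

\begin{lemma}\label{l2}
A nondegenerate scalar plant has a proper solution, and every proper solution is stabilizing. Any limit of the forward iteration is proper. If the proper solution is unique, the forward iteration converges to it. In that case the finite-horizon equations are solvable for each horizon $N$, and their solutions tend to the proper solution as $\min\{k,N-k\}\to\infty$.
\end{lemma}
\begin{proof}
With $s=\Sigma^2$, the equations read $(S,s)=T(S,s)$, where
\begin{gather*}
T(S,s)=\Big(q+\frac{a^2r_1\Phi}{r_1+\Phi},\ s_0+f^2\Big(\frac s{1+s}-\tau\Big)\Big),\\
\Phi=p+\frac{S-p}{1+s},\qquad f=\frac{ar_1}{r_1+\Phi}.
\end{gather*}
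The map $T$ is continuous and sends the box $[p,q+a^2r_1]\times[s_0,s_0+a^2]$ into itself. The box contains all proper solutions. On it, $T$ preserves the order in which $(S,s)\preceq(\bar S,\bar s)$ means $S\le\bar S$ and $s\ge\bar s$. Iterating from the least corner gives a fixed point.

At any fixed point in the box,
\[
s\Big(1-\frac{f^2}{1+s}\Big)=w+(a^2-f^2)\tau>0.
\]
Hence $f/(1+s)<1$, and the solution is stabilizing.

Along the forward iteration, induction gives $\Sigma^2_k\ge\Sigma^1_k$ and $S_k\ge P_k$. All these sequences are bounded, and $P_k\to p$, $\Sigma^1_k\to s_0$. Thus $\pi^+=(\limsup S_k,\liminf\Sigma^2_k)$ lies in the box, and monotonicity gives $\pi^+\preceq T(\pi^+)$. Its iterates under $T$ increase to a fixed point. Likewise, the iterates of $(\liminf S_k,\limsup\Sigma^2_k)$ decrease to a fixed point. If the fixed point is unique, the upper and lower limits coincide with it.

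For a finite horizon, take any sequence $s_k\in[\Sigma^1_k,\Sigma^1_k+a^2]$. Compute $S_k$ and the gains backward, and then recompute $s_k$ forward. This is a continuous self-map, so Brouwer's theorem gives a solution. Every solution has $\Sigma^2_k\ge\Sigma^1_k$ by forward induction, and then $S_k\ge P_k$ by backward induction. The preceding argument now applies to upper and lower limits over all solutions as $\min\{k,N-k\}\to\infty$.
\end{proof}

For scalar plants, $J^R$ will refer to a proper solution. Such a solution is described by a single number.

\begin{lemma}\label{l3}
For a proper solution put $\theta_R=\Sigma^2-s_0$, $f=a-\Gamma$, $n=\alpha/f$, $z=n-1$ and $\chi=\alpha^2\eta(\theta_R)$. Then $\beta<z<\beta+\alpha^2$, and
\begin{gather}
\beta=z(1-\chi/n),\qquad\alpha^2d(\theta_R)=n^2\theta_R,\label{fix}\\
J^R=J^c+\gamma W(\theta_R)=J^c+\gamma\theta_R(z^2+\beta).\label{JR}
\end{gather}
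The number $z$ determines the solution and satisfies
\begin{align}
\phi(z)=w_0+z\psi(z),\label{one}
\end{align}
where $w_0=w+(a^2-\alpha^2)\tau$ and
\[
\phi(z)=\frac{\alpha^2\beta}{z-\beta}-\frac\beta z,\qquad\psi(z)=1+s_0-\frac{\alpha^2(1-\tau)}{1+z}.
\]
If $\alpha\le1$, the proper solution is unique.
\end{lemma}
\begin{proof}
We have $r_1+\Phi=ar_1/f=\gamma n$ and $S=q+ar_1(a-f)$. By (\ref{id}),
\[
\Phi-p=\gamma(z-\beta),\qquad S-p=\gamma\alpha^2z/n.
\]
So $\Phi-p=\eta(\theta_R)(S-p)$ is the first equation in (\ref{fix}). The second is (\ref{Sig}). Since $S\geq p$ and $\beta>0$, we have $z>0$, and then $0<z-\beta=z\chi/n<\alpha^2$. Formula (\ref{JR}) follows from (\ref{cost}).

By (\ref{fix}), $\eta(\theta_R)=n(z-\beta)/(\alpha^2z)$, so $z$ determines both $S$ and $\Sigma^2$. Substitute this value into $1/\eta=1+s_0+f^2(1-\tau-\eta)$, multiply by $n$, and subtract $1+\alpha^2$. The result is (\ref{one}).

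Let $\alpha\le1$. Since $1-\beta/z=\chi/n<\alpha$, the number $z$ lies in the interval
\[
\mathcal I=\{z>\beta:\ 1-\beta/z<\alpha\}.
\]
On $\mathcal I$, the derivative of $\phi$ is $\beta[z^{-2}-\alpha^2(z-\beta)^{-2}]<0$. The derivative of $z\psi(z)$ is $1+s_0-\alpha^2(1-\tau)/n^2>0$. Thus (\ref{one}) has at most one root in $\mathcal I$.
\end{proof}

Next we need a lower bound that holds for all strategies. The use of entropy for such bounds goes back to \cite{BB,TSM}.

\begin{lemma}\label{l4}
For a nondegenerate scalar plant with $\alpha\le1$,
\[
J^*=J^c+\gamma\min_{0\le\theta\le\theta_0}W(\theta).
\]
\end{lemma}
\begin{proof}
For $\theta\le\theta_0$ we have $\sqrt{\theta/d(\theta)}\le\alpha\le1$, so (\ref{cost}) gives the upper bound.

For the lower bound, fix an admissible strategy with $J<\infty$. In this proof let $\hat x_k=\E[x_k|\Y_k]$, and put
\begin{align*}
e_k&=\hat x_k-\E[x_k|\Y^2_k],\\
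t_k&=ae_k+u^1_k-\E[u^1_k|\Y^2_k].
\end{align*}

\emph{Step 1: second moments.} Since $q>0$, there is a sequence $N\to\infty$ along which $\E x_N^2$ is bounded. Pass to a subsequence along which the time averages of the second moments of $(e_k,t_k)$ converge. Let $(e,t)$ be a pair of random variables with the limiting moments.

All inputs are known to C1, so $\hat x_k$ is given by the Kalman filter. Completion of squares gives
\begin{align*}
&\frac1N\sum_{k<N}\E[qx_k^2+U_k'RU_k]=J^c+o(1)\\
&\qquad+\frac1N\sum_{k<N}\E[(U_k+K\hat x_k)'\Upsilon(U_k+K\hat x_k)].
\end{align*}
Subtracting from $U_k+K\hat x_k$ its conditional mean given $\Y^2_k$ cannot increase the last term. Hence, by (\ref{quad}),
\begin{align}
J\ge J^c+\gamma\,\E[(t-\alpha e)^2+\beta t^2].\label{low}
\end{align}

\emph{Step 2: an entropy constraint.} Put $m_k=a\hat x_k+u^1_k+u^2_k$, $\nu_k=y^2_{k+1}-m_k$ and $\zeta_k=\hat x_{k+1}-m_k$. The pair $(\nu_k,\zeta_k)$ is Gaussian and independent of $\Y_k$. Its covariance $C_k$ is positive definite and tends to
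\[
C=\begin{bmatrix}1+s_0&s_0\\s_0&s_0-\tau\end{bmatrix}.
\]
The difference $m_k-t_k$ is $\Y^2_k$-measurable. So $\Y^2_k$ and $t_k+\nu_k$ generate $\Y^2_{k+1}$, and $t_k+\zeta_k-e_{k+1}$ is $\Y^2_{k+1}$-measurable.

Let $h_k=\mathsf h(e_k|\Y^2_k)$. For $k\geq1$ it is finite, because
\[
\mathsf h(\zeta_{k-1}|\nu_{k-1})\le h_k\le\tfrac12\log(2\pi\mathrm e\,\E x_k^2).
\]
Conditioning on $\Y_k$ and using the chain rule, we obtain
\begin{align*}
h_k+\mathsf h(\nu_k,\zeta_k)&\le\mathsf h(e_k,t_k+\nu_k,t_k+\zeta_k|\Y^2_k)\\
&=\mathsf h(t_k+\nu_k|\Y^2_k)+h_{k+1}\\
&\quad+\mathsf h(e_k|t_k+\nu_k,t_k+\zeta_k,\Y^2_k).
\end{align*}

Choose the constant $\kappa$ that minimizes the limiting variance of $\kappa\nu_k+(1-\kappa)\zeta_k$. The minimum is $v=\det C/(1-\tau)$, and the variance $v_k$ at time $k$ tends to $v$. For a real number $g$, estimate $e_k$ by $g[t_k+\kappa\nu_k+(1-\kappa)\zeta_k]$. The Gaussian upper bound on entropy yields
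\begin{align*}
2(h_k-h_{k+1})+\log\det C_k&\le\log(\E t_k^2+\E\nu_k^2)\\
&\hspace{-12mm}+\log\big(\E(e_k-gt_k)^2+g^2v_k\big).
\end{align*}
Average over $1\le k<N$ and apply Jensen's inequality. The entropies $h_N$ are bounded above along our subsequence. With $\theta=\E t^2$, we conclude that, for every $g$,
\begin{align}
\E(e-gt)^2+g^2v\ge\eta(\theta)\det C=\frac{v\,d(\theta)}{\theta+v}.\label{ent}
\end{align}
The equality follows from $d(\theta)=(1-\tau)\eta(\theta)(\theta+v)$, which also shows that $d(\theta)\le\theta+v$.

\emph{Step 3: minimization.} If $\theta\ge\theta_0$, the expectation in (\ref{low}) is at least $\beta\theta_0=W(\theta_0)$.

Let $\theta<\theta_0$, $d=d(\theta)$ and $\mu=v/(\theta+v)$. Write $e=bt/\sqrt\theta+e_\perp$ with $\E[te_\perp]=0$; if $\theta=0$, take $b=0$ and $e_\perp=e$. Minimizing (\ref{ent}) over $g$ gives $\E e_\perp^2\ge\mu(d-b^2)$. Also
\[
\E(t-\alpha e)^2=(\alpha b-\sqrt\theta)^2+\alpha^2\E e_\perp^2.
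\]
If $b\ge\sqrt d$, this is at least $(\alpha\sqrt d-\sqrt\theta)^2$. If $b\le\sqrt d$, it is at least
\[
(\alpha b-\sqrt\theta)^2+\alpha^2\mu(d-b^2).
\]
This function of $b$ is convex. Its derivative at $b=\sqrt d$ is
\[
2\alpha\sqrt\theta\Big(\frac{\alpha\sqrt{d\theta}}{\theta+v}-1\Big)\le0,
\]
because $\alpha\sqrt{d\theta}\le\alpha^2d\le\theta+v$. So again $\E(t-\alpha e)^2\ge(\alpha\sqrt d-\sqrt\theta)^2$. The expectation in (\ref{low}) is therefore at least $W(\theta)$.
\end{proof}

We can now state the sharp bound for scalar plants.

\begin{theorem}\label{t2}
Consider a nondegenerate scalar plant with $|A-B^1K^1|\le1$, a condition that holds whenever $|A|\le1$. The proper solution is unique, the forward iteration converges to it, and
\begin{align}
J^R-J^c\le\frac{3\sqrt3}5\,(J^*-J^c).\label{main}
\end{align}
In particular, $J^R\le(3\sqrt3/5)J^*$. Neither inequality holds with a smaller constant, even among plants with $|A|<1$.
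\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

As soon as $|A|>1$, no constant works.

\begin{theorem}\label{t3}
Fix $A$ with $a=|A|>1$, and fix $0<\varepsilon<1$. Consider the scalar plant with
\begin{gather*}
B^1=B^2=H^1=H^2=Q=R^2=Q_{v^2}=1,\\
Q_{v^1}=\varepsilon,\qquad R^1=\rho,\qquad Q_\omega=\rho^{-2}.
\end{gather*}
For all large $\rho$, the proper solution is unique and the forward iteration converges to it. As $\rho\to\infty$,
\begin{align}
\frac{J^R}\rho&\to\frac{(a^2-1)^3\,\varepsilon(1-\varepsilon)^2}{(1+\varepsilon)(a^2+\varepsilon)(1+a^2\varepsilon)}>0,\label{lim}\\
J^{(2)}&\to(1-a^{-2})\big[1+(a^2-1)p_\infty\big],\label{lim2}
\end{align}
where $p_\infty=(a^2+\sqrt{a^4+4})/2$. Hence $J^R/J^*$ has exact order $\rho$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
In Theorem~\ref{t3}, $\alpha\to|A|$. So the condition $\alpha\le1$ of Theorem~\ref{t2} cannot be relaxed to $\alpha\le\alpha_0$ for any $\alpha_0>1$, whatever constant is used in (\ref{main}).
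\end{remark}

\begin{remark}
By Lemma~\ref{l2}, these plants satisfy Assumption 1 and the hypotheses of Theorem 2 in \cite{LQZX}. The cost $J^{(2)}$ is attained by an ordinary linear LQG controller. Thus the infinite-horizon optimality claim of \cite{LQZX} fails within linear strategies.

The finite-horizon claim, Theorem 1 of \cite{LQZX}, fails as well. By completion of squares, the cost of that controller exceeds the centralized cost by
\[
\sum_{k=0}^N(\tilde\Sigma^2_k-\tilde\Sigma^1_k)\big[q-P_k+r_1\Gamma_k^2+P_{k+1}(a-\Gamma_k)^2\big].
\]
The terms are bounded and, by Lemma~\ref{l2}, converge in the middle of the horizon. So the cost per stage tends to $J^R$, which exceeds $J^{(2)}$ for large $\rho$.
\end{remark}

\begin{remark}
The loss in Theorem~\ref{t3} sustains itself. The expensive controller C1 suppresses the unstable mode before it becomes visible to C2. Then C2 learns too little to take over, and with its information held fixed, C1 must keep acting. A related loss of information through feedback is discussed for monetary policy in \cite{BW}.
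\end{remark}

\section{Numerical Examples}
Take $A=2$ and $\varepsilon=0.2$ in Theorem~\ref{t3}. Then $J^R/\rho\to8/21$ and $J^{(2)}\to\frac34(7+3\sqrt5)\approx10.28$. For $\rho=1000$, solving (\ref{one}) gives $z\approx1.338$ and
\[
P\approx4.233,\quad S\approx2291,\quad\Sigma^2\approx0.713,\quad\Gamma\approx1.145.
\]
The cost is $J^R\approx383$. Disconnecting C1 lowers it by a factor of about $37$.

The example in \cite{LQZX} has $\alpha\approx1.38$, so Theorem~\ref{t2} does not apply to it. Theorem~\ref{t1} applies with $\rho=121/144$ and gives $J^R<1.85J^*$.

\section{Conclusion}
We have determined the worst-case loss of the Riccati controller under one-way measurement sharing. For nondegenerate scalar plants with $|A|\le1$, the worst-case factor is $3\sqrt3/5$. For each $|A|>1$ it is unbounded, of order $\rho$. For stabilizing solutions on plants of any order satisfying (\ref{rho}), it is exactly $1+\rho$. The best constant multiplying $\rho$ for a given unstable scalar pole remains open, as does the exact factor for stable plants of higher order.

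\appendices
\section{Proof of Theorem 1}
\emph{Upper bound.} By (\ref{rho}), $BR^{-1}B'\le(1+\rho)B^1(R^1)^{-1}B^{1\prime}$. Hence
\[
BR^{-1/2}=B^1(R^1)^{-1/2}D
\]
for some matrix $D$ with $\|D\|^2\le1+\rho$. The input $u^1=(R^1)^{-1/2}DR^{1/2}U$ has the same effect as $U$ and costs at most $1+\rho$ times as much. So $(A,B^1)$ is stabilizable and $J^{(1)}\le(1+\rho)J^c$.

Run the Riccati controller and the steady-state LQG controller of C1 alone on the same noises, both in the stationary regime. They have the same innovations $\iota_k$ and the same filtering error. Let $\Delta x_k$ and $\Delta U_k$ be the estimate and input of the latter loop minus $\hat x^1_k$ and $U_k$. These differences are $\F_k$-measurable, and
\[
\Delta x_{k+1}=A\Delta x_k+B\Delta U_k,\qquad\Delta u^2_k=K^2\hat x^2_k.
\]
Convexity of the stage cost gives
\begin{align}
J^{(1)}-J^R\ge2\E[\hat x^{1\prime}_kQ\Delta x_k+U_k'R\Delta U_k].\label{cvx}
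\end{align}

Following \cite{LQZX}, introduce the costate $\lambda_k=P\hat x^2_k+Se_k$. By (\ref{m1}) and (\ref{m2}),
\[
\bar\lambda_k:=\E[\lambda_{k+1}|\F_k]=P(A-BK)\hat x^2_k+\Phi Fe_k.
\]
Using (\ref{P}), (\ref{S}) and $R^1\Gamma=B^{1\prime}\Phi F$, we get
\[
Q\hat x^1_k=\lambda_k-A'\bar\lambda_k,\quad RU_k=-B'\bar\lambda_k+\begin{bmatrix}0\\B^{2\prime}\Phi Fe_k\end{bmatrix}.
\]
Since $\Delta x_{k+1}$ is $\F_k$-measurable, the expectation in (\ref{cvx}) equals
\[
\E[\lambda_k'\Delta x_k-\lambda_{k+1}'\Delta x_{k+1}]+\E[(B^{2\prime}\Phi Fe_k)'K^2\hat x^2_k].
\]
The first term vanishes by stationarity and the second by (\ref{m3}). This proves (\ref{gen}).

\emph{Sharpness.} For $a,q,\varepsilon>0$, let
\begin{gather*}
A=\diag(a,0),\quad B^1=R^1=I,\quad B^2=(\sqrt\rho,0)',\\
R^2=1,\quad H^1=(1,0),\quad H^2=(0,1),\\
Q=\diag(q,0),\quad Q_\omega=\diag(1,\varepsilon^2),\\
Q_{v^1}=\varepsilon,\quad Q_{v^2}=\varepsilon^2.
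\end{gather*}
Let $p(b)$ be the positive root of $p=q+a^2p/(1+bp)$. There is a stabilizing solution with $S=\Phi=\diag(p(1),0)$ and $G^2=(0,\frac12)'$. Indeed, $(P-S)G^2H^2=0$, the matrix $F$ is diagonal and stable, and (\ref{Sig}) has a positive diagonal solution with second entry $\varepsilon^2$.

In every stabilizing solution, the second rows of $P$ and $S$ vanish by (\ref{P}) and (\ref{S}). So do the second rows of $\Phi$, $\Gamma=\Phi F$ and $K^1=P(A-BK)$. Hence the second component of $u^1$ is zero. In the stationary regime, $y^2$ is then independent of $v^1$ and of the first component of $\omega$.

Take conditional means given these two noise sequences. This removes $u^2$ and does not increase the cost. What remains is a causal stationary control of the first state by C1 alone. Therefore $J^R\ge p(1)$.

For comparison, let C1 use $\sqrt\varepsilon\,y^1_k$ as the second component of $u^1_k$. Then $y^2_{k+1}/\sqrt\varepsilon$ measures the first state at time $k$ with white noise of variance $3\varepsilon$. Both controllers know this delayed measurement, so together they can apply the LQG controller based on it. As $\varepsilon\to0$, the signaling energy vanishes and the prediction error variance tends to one. Thus
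\[
\limsup_{\varepsilon\to0}J^*\le q+a^2p(1+\rho).
\]

It remains to evaluate $p(1)/[q+a^2p(1+\rho)]$ as $q\to0$. If $a>1$, then $p(b)\to(a^2-1)/b$, and the ratio tends to $(1+\rho)/a^2$. Letting $a\downarrow1$ gives $1+\rho$. If $a=1$, then $p(b)\sim\sqrt{q/b}$, and the ratio tends to $\sqrt{1+\rho}$. By continuity in $a$, this value is also approached with $a<1$. \hfill$\square$

\section{Proof of Theorem 2}
Uniqueness and convergence follow from Lemmas~\ref{l2} and~\ref{l3}. By Lemma~\ref{l4} and (\ref{JR}), inequality (\ref{main}) follows once we show
\begin{align}
\frac{W(\theta)}{W(\theta_R)}\ge\frac5{3\sqrt3},\qquad0\le\theta\le\theta_0.\label{goal}
\end{align}

\emph{Step 1: an identity.} We use the notation of Lemma~\ref{l3}, and note that $0<\chi<1$. Write $\theta=(1+\delta)\theta_R$ and
\begin{gather*}
\sigma=1-\chi,\quad\tilde\eta=\eta(\theta),\quad\tilde\sigma=1-\tilde\eta,\quad Z=n^2-\chi,\\
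X=\alpha\sqrt{d(\theta)/\theta_R},\qquad Y=\sqrt{1+\delta}.
\end{gather*}
Since $\theta\le\theta_0$, we have $X\ge Y$. From $d(\theta)-d(\theta_R)=\tilde\eta\,\eta(\theta_R)(\theta-\theta_R)$ we get
\begin{align}
X^2=n^2+\delta\chi\tilde\eta.\label{X}
\end{align}
The first equation in (\ref{fix}) gives
\[
\frac{W(\theta)}{\theta_R}=(X-Y)^2+\beta Y^2=\frac{z(X^2-\chi Y^2)+(nY-X)^2}n.
\]
Here $X^2-\chi Y^2=Z-\delta\chi\tilde\sigma$, and $W(\theta_R)=\theta_RzZ/n$. Therefore
\begin{align}
\frac{W(\theta)}{W(\theta_R)}=1-\frac{\delta\chi\tilde\sigma}Z+\frac{(nY-X)^2}{zZ}.\label{ratio}
\end{align}
For $\delta\le0$ this is at least one. Assume $\delta>0$, and put
\[
c=\frac n\chi,\quad\ell=1+\frac\delta c,\quad\xi=\frac{n\tilde\sigma}Z,\quad b=\frac{c+\xi}{1+\xi}.
\]
By (\ref{X}), $n^2Y^2-X^2=\delta(Z+\chi\tilde\sigma)=(\ell-1)Z(c+\xi)$. So the right-hand side of (\ref{ratio}) equals
\begin{align}
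1-(\ell-1)\xi+(\ell-1)^2(1+\xi)^2\frac{Zb^2}{z(nY+X)^2}.\label{ratio2}
\end{align}

\emph{Step 2: three estimates.} We claim that
\begin{align}
Z(\ell-\xi)&\ge\ell z(n+\chi),\label{e1}\\
2b^2&\ge c(n+1),\label{e2}\\
(nY+X)^2&\le\ell c(n+1)(n+\chi).\label{e3}
\end{align}

We have $d(\theta)/d(\theta_R)=X^2/n^2\ge1$. Since $\alpha\le1$, we also have $d(\theta_R)+\tau=1-\eta(\theta_R)\le\sigma$. Hence $\tilde\sigma=d(\theta)+\tau\le\sigma X^2/n^2$, that is,
\begin{align}
\tilde\sigma-\sigma\le\sigma\delta\chi\tilde\eta/n^2.\label{sig}
\end{align}
In particular $\tilde\sigma\le\ell\sigma$. Thus $Z(\ell-\xi)\ge\ell(Z-n\sigma)=\ell z(n+\chi)$, which is (\ref{e1}).

For (\ref{e2}), we first show that
\begin{align}
n^2\tilde\sigma^2\le\sigma Z.\label{xi}
\end{align}
If $\tilde\sigma\le\sigma$, this follows from $n^2\sigma\le Z$. Otherwise $\tilde\eta<\chi$. By (\ref{X}), the inequality $X\ge Y$ reads $\delta(\sigma+\chi\tilde\sigma)\le n^2-1$. Together with (\ref{sig}), it gives
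\[
\chi\tilde\sigma^2-\sigma^2\tilde\eta=(\tilde\sigma-\sigma)(\sigma+\chi\tilde\sigma)\le\sigma\chi\tilde\eta(1-n^{-2}).
\]
Hence $\chi\tilde\sigma^2\le\sigma\tilde\eta Z/n^2\le\sigma\chi Z/n^2$, and (\ref{xi}) holds.

Inequality (\ref{xi}) says that $\xi^2Z\le\sigma$. As $Z\ge\sigma+2z$, we get $\xi<1$ and $\sigma(1-\xi^2)\ge2z\xi^2$. Also $c-1\ge z+\sigma$ and $c-\xi^2\ge c(1-\xi^2)$. Consequently
\[
b^2-c=\frac{(c-1)(c-\xi^2)}{(1+\xi)^2}\ge cz\,\frac{1+\xi^2}{(1+\xi)^2}\ge\frac{cz}2,
\]
which is (\ref{e2}).

Finally, the Cauchy--Schwarz inequality and (\ref{X}) give
\begin{align*}
(nY+X)^2&\le(n+1)(nY^2+X^2)\\
&\le(n+1)[n(n+1)+\delta(n+\chi)].
\end{align*}
Since $n(n+1)\le c(n+\chi)$ and $c+\delta=c\ell$, this proves (\ref{e3}).

\emph{Step 3: the constant.} By (\ref{e1})--(\ref{e3}), the last fraction in (\ref{ratio2}) is at least $1/[2(\ell-\xi)]$. Put $m=1-\xi/\ell>0$. Then
\begin{align*}
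\frac{W(\theta)}{W(\theta_R)}&\ge1-(\ell-1)\xi+\frac{(\ell-1)^2(1+\xi)^2}{2(\ell-\xi)}\\
&=2\ell-\ell^3+\frac{\ell(\ell^2-1)m}2+\frac{(\ell^2-1)^2}{2\ell m}\\
&\ge2\ell-\ell^3+(\ell^2-1)^{3/2},
\end{align*}
by the inequality of arithmetic and geometric means. For $\ell\ge1$, the derivative of the last expression has the sign of
\[
9\ell^2(\ell^2-1)-(3\ell^2-2)^2=3\ell^2-4.
\]
Its minimum is therefore at $\ell=2/\sqrt3$, where it equals $5/(3\sqrt3)$. This proves (\ref{goal}).

\emph{Step 4: sharpness.} Let $\varepsilon\to0$, with
\begin{gather*}
a=1-\varepsilon^3,\quad q=3\varepsilon^2,\quad w=8\varepsilon^2,\\
r_1=1,\quad r_2=Q_{v^1}=\varepsilon^3.
\end{gather*}
From $q\le p\le q+r_2$ and $\tau\le\varepsilon^3$, we obtain
\begin{gather*}
\alpha=1-O(\varepsilon^3),\quad\beta\sim3\varepsilon^2,\quad\gamma\to1,\\
s_0\sim w_0\sim8\varepsilon^2,\quad J^c=O(\varepsilon^4).
\end{gather*}
For fixed $\kappa>0$, the point $z=\kappa\varepsilon$ lies in $\mathcal I$ when $\varepsilon$ is small. At that point the two sides of (\ref{one}) are asymptotic to $9\varepsilon^2/\kappa^2$ and $(8+\kappa^2)\varepsilon^2$. Their difference is decreasing on $\mathcal I$, so the root satisfies $z\sim\varepsilon$.

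By (\ref{fix}), $\eta(\theta_R)=1-2\varepsilon+o(\varepsilon)$, and so $\theta_R\sim2\varepsilon$. Then (\ref{JR}) gives $J^R\sim8\varepsilon^3$.

Now take $\theta=l\varepsilon$ with $l=4/\sqrt3$. Then $\alpha^2d(\theta)-\theta\sim(8-l^2)\varepsilon^2>0$, so $\theta<\theta_0$, and
\[
W(\theta)\sim\Big[\frac{(8-l^2)^2}{4l}+3l\Big]\varepsilon^3=\frac{40\sqrt3}9\,\varepsilon^3.
\]
By (\ref{cost}), a linear time-invariant controller has cost $J^c+\gamma W(\theta)$. Since $8/(40\sqrt3/9)=3\sqrt3/5$ and $J^c=o(\varepsilon^3)$, both inequalities of the theorem are sharp. \hfill$\square$

\section{Proof of Theorem 3}
As $\rho\to\infty$, the scalar Riccati equations give $p\to p_\infty>a^2$, $\alpha\to a$, $\gamma/\rho\to1$ and
\[
\tau\to\frac{(a^2-1)\varepsilon}{a^2(1+\varepsilon)},\qquad s_0\to\frac{(a^2-1)\varepsilon}{1+\varepsilon}.
\]
In particular, $J^c$ is bounded. Since $a-\alpha=ap/(\rho\Delta)$, we also have
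\[
\rho\beta\to\frac{p_\infty^2}{1+p_\infty},\qquad\rho w_0\to\frac{2\varepsilon}{1+\varepsilon}\cdot\frac{(a^2-1)p_\infty}{1+p_\infty}.
\]

For large $\rho$ we have $\alpha>1$. On $(\beta,\beta+\alpha^2)$ the function $\phi$ is then decreasing, and
\[
\rho\phi(z)>\frac{\rho\beta(\alpha^2-1)}{\beta+\alpha^2}\to\frac{p_\infty}{a^2}\cdot\frac{(a^2-1)p_\infty}{1+p_\infty}.
\]
Because $p_\infty/a^2>1>2\varepsilon/(1+\varepsilon)$, it follows that $\phi>w_0$ on the whole interval when $\rho$ is large.

Write (\ref{one}) as
\begin{align}
\frac{\phi(z)-w_0}z=\psi(z).\label{last}
\end{align}
The left-hand side is positive and strictly decreasing, and $\psi$ is increasing. So the proper solution is unique, and Lemma~\ref{l2} gives convergence of the iteration.

Positivity of $\psi(z)$ implies
\[
n>\frac{\alpha^2(1-\tau)}{1+s_0}\to n_\infty:=\frac{a^2+\varepsilon}{1+a^2\varepsilon}>1.
\]
Thus $z$ stays away from zero. The left-hand side of (\ref{last}) then tends to zero, and so $n\to n_\infty$. By (\ref{fix}), $\eta(\theta_R)\to n_\infty/a^2$. Hence
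\[
z\to\frac{(a^2-1)(1-\varepsilon)}{1+a^2\varepsilon},\qquad\theta_R\to\frac{(a^2-1)\varepsilon(1+a^2\varepsilon)}{(a^2+\varepsilon)(1+\varepsilon)}.
\]
Substituting these limits into (\ref{JR}) gives (\ref{lim}).

When C2 acts alone, its control Riccati solution is $p_\infty$. Its prediction and filtering variances tend to $a^2-1$ and $1-a^{-2}$. The classical LQG cost formula gives (\ref{lim2}). Since $J^*\le J^{(2)}$, the ratio $J^R/J^*$ is at least a positive multiple of $\rho$ for large $\rho$. By Theorem~\ref{t1} it is at most $1+\rho$. \hfill$\square$

\end{document}
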